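# Exact Solutions for Symmetric Functions of n Variables in Sigmoidal Networks: n/3 + O(1) Hidden Units Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

We prove that the least number of logistic hidden units giving an exact solution ($E=0$) for every symmetric target set on $n$ Boolean variables lies between $n/3$ and $n/3+2$. The lower bound allows arbitrary weights, with no symmetry constraints, and holds for every smooth activation. We also prove that with fewer than $n/4$ logistic units, $\inf E>0$ for almost every symmetric target set.

## 1 Introduction

Consider a network with inputs $x\in Q=\{0,1\}^n$, $n\ge1$, and $k$ hidden units $y_j=\sigma(w_j\cdot x-L_j)$, where $\sigma(s)=1/(1+e^{-s})$. Its output is
$$z(x)=\sigma\Big(\sum_{j=1}^kU_jy_j-L_0\Big).$$
Let $v$ be the vector of its $k(n+2)+1$ weights and thresholds. We call $|x|=x_1+\dots+x_n$ the *level* of $x$. A *symmetric target set* (STS) is a vector $(t_0,\dots,t_n)\in(0,1)^{n+1}$, with error function
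$$E(v)=\tfrac12\sum_{x\in Q}\big(z(x)-t_{|x|}\big)^2 .$$
For example, targets that are alternately near 0 and near 1 approximate the $n$-variable XOR. An *exact solution* is a $v$ with $E(v)=0$. Let $h(n)$ be the least $k$ for which every STS has an exact solution.

Blum (1989) constructed exact solutions with two hidden units for $n=2$. For larger $n$ one can *tie* the weights, so that each unit depends only on $|x|$. This leaves an interpolation problem in one variable. Sontag (1992) showed that $k$ sigmoids can fit about $2k$ values in such a problem, while counting parameters excludes more than about $3k$. His construction uses about $n/2$ units for an STS, as does that of Setiono (1997) for XOR. We know of no published construction that fits every STS with asymptotically fewer logistic units.

For lower bounds, the difficulty is that the weights need not be tied. They are not tied in Blum's solutions. A single untied unit already has more parameters than there are targets, so the usual dimension count (see Madden and Thrampoulidis 2024) gives nothing. For the weaker task of classification, Siu *et al.* (1994) proved a nearly linear lower bound for XOR under restrictions on the weights and the margin. Li *et al.* (2026) proved an $\Omega(n/\log n)$ bound with unrestricted weights for the selection function, which is not symmetric.

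We show that
$$\lceil n/3\rceil\le h(n)\le\lfloor n/3\rfloor+2. \tag{1.1}$$
Section 2 gives the upper bound, which for $n=2$ is Blum's count of two units. Section 3 gives the lower bound. It shows that, when the output is required to be symmetric, the $n$ input weights of a unit count as only one parameter. The same section treats approximate solutions.

## 2 Existence of Exact Solutions with n/3 + 2 Units

**Theorem 1.** *Every STS has an exact solution with $\lfloor n/3\rfloor+2$ hidden units. If $t_0\ne t_1$, then $\lceil n/3\rceil+1$ units suffice. In both cases the weights can be tied.*

The construction makes all units steep, with slopes differing by bounded amounts. After rescaling, each unit becomes a truncated geometric sequence with one adjustable value at the cut. Each new unit cancels three terms of the sequence left by its predecessors. The use of a steep unit to adjust a single value is familiar from Sontag (1992). Solving from a point where the Jacobian has full rank is also standard; Madden and Thrampoulidis (2024) do so at the cost of doubling the width.

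Call a sequence $r=(r_1,r_2,\dots)$ *admissible* if its terms are positive and $r_i^2>r_{i-1}r_{i+1}$ for all $i\ge2$. One cancellation replaces $r$ by the sequence
$$(Tr)_i=r_3\,(r_3/r_2)^i-r_{i+3},\qquad i\ge1. \tag{2.1}$$
The following lemma, proved after the theorem, says that the cancellation can be repeated indefinitely.

**Lemma 1.** *All iterates under $T$ of the sequence $r_i=i$ are admissible.*

**Proof of Theorem 1.** Let $k\ge2$ and $N=3k-3$. We show that every $f:\{0,\dots,N\}\to\mathbb R$ with $f(0)\neq f(1)$ has the form
$$f(m)=\sum_{j=1}^kU_j\,\sigma(\omega_jm-L_j)-L_0. \tag{2.2}$$
This suffices. If $t_0\ne t_1$ and $k=\lceil n/3\rceil+1$, then $N\ge n$, and we put $f(m)=\sigma^{-1}(t_m)$ for $m\le n$. If $k=\lfloor n/3\rfloor+2$, then $N\ge n+1$. In that case we put $f(m+1)=\sigma^{-1}(t_m)$, choose $f(0)\ne f(1)$, and absorb the shift into the thresholds. Any remaining values of $f$ are arbitrary.

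*Step 1. Rescaling.* Put $d_1=d_2=0$, and $d_j=3j-7$ for $j\ge3$. We describe unit $j$ by parameters $A_j\in\mathbb R$, $u_j>0$ and $\theta_j\in(0,1)$. With $B_j=(1-\theta_j)/\theta_j$ and $\epsilon>0$, set
$$\omega_j=-\ln(\epsilon u_j),\qquad L_j=\omega_j(N-d_j)-\ln B_j,\qquad U_j=A_j\epsilon^{d_j+1-N}/B_j. \tag{2.3}$$
At $m=N-p$ the sum in equation 2.2 equals $\epsilon^{p+1-N}F_\epsilon(p)$, where
$$F_\epsilon(p)=\sum_{j=1}^k\frac{A_ju_j^{\,p-d_j}}{1+B_j(\epsilon u_j)^{p-d_j}}.$$
Choose $L_0=\epsilon F_\epsilon(N)-f(0)$. Then equation 2.2 holds at $m=0$, and the remaining conditions are
$$F_\epsilon(p)-\epsilon^{N-p}F_\epsilon(N)=\epsilon^{N-1-p}\,[f(N-p)-f(0)],\qquad 0\le p<N. \tag{2.4}$$

Both sides extend smoothly through $\epsilon=0$. The $j$th term of $F_0(p)$ is
$$0\ \text{ if }p<d_j,\qquad \theta_jA_j\ \text{ if }p=d_j,\qquad A_ju_j^{\,p-d_j}\ \text{ if }p>d_j .$$
At $\epsilon=0$ the system 2.4 becomes
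$$F_0(0)=\dots=F_0(N-2)=0,\qquad F_0(N-1)=f(1)-f(0). \tag{2.5}$$
By the implicit function theorem, it is enough to find a solution of 2.5 at which the Jacobian with respect to $(A_j,u_j,\theta_j)_{j\le k}$ has rank $N$.

*Step 2. Solution of the limiting system.* Let $r_i=1-\mu^i$, where $0<\mu<1$. As $\mu\to1$ we have $r_i/(1-\mu)\to i$. The map $T$ commutes with scaling, and each term of an iterate is a rational function of finitely many terms of $r$. By Lemma 1 we can therefore fix $\mu$ so that each of the sequences $s=r,Tr,\dots,T^{k-2}r$ has $s_1,s_2,s_3>0$ and $s_1s_3<s_2^2$.

We choose the units so that, for each $j\ge2$:

(i) the first $j$ terms of $F_0(p)$ sum to 0 for $0\le p\le3j-5$;

(ii) they sum to $(-1)^j(T^{j-2}r)_i$ at $p=3j-5+i$, for all $i\ge1$.

For $j=2$ this is achieved by
$$(A_1,u_1,\theta_1)=(1,1,\tfrac12),\qquad (A_2,u_2,\theta_2)=(-1/\mu,\ \mu,\ \mu/2).$$
Given (i) and (ii) for some $j<k$, let $s=T^{j-2}r$ and take
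$$A_{j+1}=(-1)^{j+1}s_2^2/s_3,\qquad u_{j+1}=s_3/s_2,\qquad \theta_{j+1}=s_1s_3/s_2^2\in(0,1). \tag{2.6}$$
The new term starts at $d_{j+1}=3j-4$. It cancels $s_1,s_2,s_3$ and leaves $(-1)^{j+1}Ts$, as required.

For $j=k$ we obtain $F_0(p)=0$ for $p\le N-2$, and $F_0(N-1)\ne0$. Multiplying all $A_j$ by a suitable nonzero constant gives a solution of 2.5.

*Step 3. The Jacobian.* Differentiate $F_0(0),\dots,F_0(N-2)$ with respect to $\theta_1$, $u_1$, and the triples $(\theta_j,A_j,u_j)$ for $j\ge3$. The resulting square matrix is block triangular. Its first two diagonal entries equal $A_1$. Its other diagonal blocks are Jacobians of the map $(\theta,A,u)\mapsto(\theta A,Au,Au^2)$, with determinant $A^2u^2\ne0$. So the first $N-1$ equations have rank $N-1$.

Scaling all $A_j$ together leaves these $N-1$ values at zero and changes $F_0(N-1)$ at a nonzero rate. Hence the full Jacobian has rank $N$. ∎

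**Proof of Lemma 1.** For a positive sequence $r$, put $\kappa_i(r)=\ln[r_i^2/(r_{i-1}r_{i+1})]$ for $i\ge2$. Call $r$ *good* if it is admissible and the numbers $a_l=\kappa_{l+2}(r)$ satisfy $\alpha_l\le a_l\le\beta_l$ for all $l\ge1$, with the following bounds.

| $l$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $\alpha_l$ | 0.140 | 0.074 | 0.040 | 0.023 | 0 | 0 |
| $\beta_l$ | 0.216 | 0.112 | 0.065 | 0.041 | 0.027 | 0.020 |

The sequence $r_i=i$ is admissible. Its image $(Tr)_i=3(3/2)^i-i-3$ is positive, and
$$1-e^{-\kappa_i(Tr)}=\frac{1+\frac12(i-2)(3/2)^i}{[\,3(3/2)^i-i-3\,]^2}>0\qquad(i\ge2).$$
To four decimals, $\kappa_3,\dots,\kappa_8$ are 0.1719, 0.0948, 0.0584, 0.0383, 0.0260 and 0.0181. Dividing numerator and denominator by $(3/2)^{2i}$ shows that the fraction decreases for $i\ge8$. So this first iterate is good. It remains to prove that $T$ preserves goodness.

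Let $r$ be good, and put
$$D_i=\sum_{l\le i}a_l,\qquad P_i=\sum_{l\le i}(i-l)a_l ,$$
so that $P_{i+1}=P_i+D_i$. Equation 2.1 gives
$$(Tr)_i=r_3(r_3/r_2)^i\,(1-e^{-P_{i+1}})>0 .$$
Fix $i\ge2$ and write $X=e^{D_i}$, $Y=e^{P_i}$ and $\eta=1-e^{-a_{i+1}}$. Note that $0<\eta\le\beta_{i+1}$. Substitution gives
$$K_i:=1-e^{-\kappa_i(Tr)}=\frac{Y(X-1)^2-(Y-1)\eta}{(XY-1)^2}. \tag{2.7}$$
Here $(X-1)^2\ge0.214^2>0.045$. The quantity $(1-1/Y)\eta$ is at most $0.216\cdot0.065$ for $i=2$, and at most $0.041$ for $i\ge3$. Hence $K_i>0$, and $Tr$ is admissible.

We reduce the remaining bounds to finitely many evaluations of one function. For $0<\gamma<1$ and $0\le b\le2\gamma^2$, define
$$G(P)=\ln\frac{1-\gamma/y+\nu}{1-\gamma y},\qquad y=e^{P/2},\qquad \nu=\frac{b(1-\gamma y)}{2\gamma y},$$
on the interval where $P\ge0$ and $\gamma y<1$. In all uses below, $\gamma e^{P_i/2}<0.6$ throughout the box $\alpha_l\le a_l\le\beta_l$. The function $G$ has three properties.

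(a) *$G$ is convex.* Let $\gamma_1=(\gamma-b/(2\gamma))/(1-b/2)$, which lies in $[0,\gamma]$. Up to an additive constant,
$$G(P)=\sum_{m\ge1}\frac{\gamma^me^{mP/2}-\gamma_1^me^{-mP/2}}{m},$$
and each term is convex for $P\ge0$. Consequently $H_i=D_i-G(P_i)$ is a concave function of $(a_1,\dots,a_i)$.

(b) *If $b=0$ and $H_i\le0$, then $K_i\le\gamma^2$.* Indeed, $H_i\le0$ says that $\sqrt Y(X-1)\le\gamma(XY-1)$, and equation 2.7 applies.

(c) *If $b\ge\eta$ and $H_i\ge0$, then $K_i\ge\gamma^2$.* Put $y=\sqrt Y$ and $C=\gamma(Xy-1/y)$. The hypothesis says that $X(1-\gamma y)\ge1-\gamma/y+\nu$, or equivalently $X-1\ge C+\nu$. The first form gives
$$2C\nu=b(X-y^{-2})(1-\gamma y)\ge b(1-1/Y).$$
The second then gives $(X-1)^2-(1-1/Y)\eta\ge C^2$, which is $K_i\ge\gamma^2$.

*Case 1. Lower bounds, $3\le i\le6$.* Take $b=\beta_{i+1}$ and $\gamma$ as in the next table, so that $\gamma^2\ge1-e^{-\alpha_{i-2}}$.

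For a given value of $P_i$, the least $D_i$ in the box is obtained by starting at the lower ends and raising $a_1$ first, then $a_2$, and so on. So the minimum of $H_i$ lies on the polygonal path through the corners
$$(\beta_1,\dots,\beta_q,\alpha_{q+1},\dots,\alpha_i),\qquad0\le q<i.$$
By concavity it is attained at one of these corners. The values of $H_i$ there, to four decimals, are as follows.

| $i$ | $\gamma$ | $q=0$ | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q=5$ |
|---|---|---|---|---|---|---|---|
| 3 | 0.3615 | 0.0120 | 0.0007 | 0.0159 | | | |
| 4 | 0.2671 | 0.0179 | 0.0023 | 0.0072 | 0.0210 | | |
| 5 | 0.1981 | 0.0191 | 0.0042 | 0.0039 | 0.0111 | 0.0226 | |
| 6 | 0.1508 | 0.0218 | 0.0088 | 0.0048 | 0.0075 | 0.0143 | 0.0328 |

All are positive, so (c) gives $\kappa_i(Tr)\ge\alpha_{i-2}$. For $i\ge7$ this bound follows from admissibility.

*Case 2. Upper bounds, $3\le i\le8$.* Take $b=0$ and $\gamma$ as in the next table, so that $\gamma^2\le1-e^{-\beta_{i-2}}$. The table gives values at the single corner $(\alpha_1,\dots,\alpha_q,\beta_{q+1},\dots,\beta_i)$.

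| $i$ | $\gamma$ | $q$ | $P_i$ | $D_i$ | $G(P_i)$ | $1/G'(P_i)$ |
|---|---|---|---|---|---|---|
| 3 | 0.4407 | 1 | 0.392 | 0.317 | 0.3183 | 1.16 |
| 4 | 0.3255 | 2 | 0.633 | 0.320 | 0.3211 | 1.79 |
| 5 | 0.2508 | 2 | 0.953 | 0.347 | 0.3480 | 2.32 |
| 6 | 0.2004 | 3 | 1.225 | 0.342 | 0.3467 | 2.82 |
| 7 | 0.1632 | 3 | 1.567 | 0.362 | 0.3645 | 3.14 |
| 8 | 0.1400 | 4 | 1.857 | 0.364 | 0.3805 | 3.29 |

In each row $i-q-1<1/G'(P_i)<i-q$. Hence $\partial H_i/\partial a_l=1-(i-l)G'(P_i)$ is negative for $l\le q$ and positive for $l>q$. The corner therefore maximizes the concave function $H_i$ over the box. Since $D_i<G(P_i)$ there, (b) gives $\kappa_i(Tr)\le\beta_{i-2}$.

*Case 3. Upper bounds, $i>8$.* Let
$$\tau_i=\frac{XY-1}{\sqrt Y(X-1)}=\frac{\sinh(P_{i+1}/2)}{\sinh(D_i/2)}.$$
Then $K_i\le\tau_i^{-2}$, and Case 2 showed that $\tau_8\ge1/0.14$. For $i\ge8$ we have $D_i\ge0.277$ and $a_{i+1}\le0.02$. Therefore
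$$\tau_{i+1}=\cosh\frac{P_{i+1}}2+\tau_i\sinh\frac{D_i}2\coth\frac{D_{i+1}}2\ \ge\ 1+\tau_i\frac{D_i}{D_{i+1}}\ \ge\ 1+0.9\,\tau_i .$$
By induction $\tau_i\ge1/0.14$, so $K_i\le0.0196<1-e^{-0.02}$. Thus $Tr$ is good. ∎

**Example 1.** Let $n=6$, and let the targets approximate XOR. Then $k=3$, and we may take $\mu=1/2$, so that $r=(1/2,\,3/4,\,7/8,\,15/16,\dots)$. The triples $(A_j,u_j,\theta_j)$ are
$$(1,\,1,\,1/2),\qquad(-2,\,1/2,\,1/4),\qquad(-9/14,\,7/6,\,7/9).$$
They give $F_0(0)=\dots=F_0(4)=0$ and $F_0(5)=15/16-49/48=-1/12$. Multiplying the $A_j$ by $-12[f(1)-f(0)]$ solves 2.5. For every sufficiently small $\epsilon>0$, the system 2.4 has a solution nearby, and equation 2.3 converts it to weights with $E=0$.

The Jacobian keeps full rank for small $\epsilon$. So, near each solution constructed above, the tied exact solutions form a manifold of dimension $3k-n$.

## 3 Nonexistence of Solutions with Fewer Units

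We now allow arbitrary weights. Let $\mathbb R^Q$ be the space of real functions on $Q$, and let $S$ be the subspace of symmetric functions, of dimension $n+1$. Define $\Phi(v)\in\mathbb R^Q$ by
$$\Phi(v)(x)=\sum_jU_jy_j(x)-L_0 .$$
An STS has an exact solution if and only if the function $x\mapsto\sigma^{-1}(t_{|x|})$ lies in the image of $\Phi$.

With $g_j(x)=U_j\sigma'(w_j\cdot x-L_j)$, the partial derivatives are
$$\partial\Phi/\partial L_0=-1,\qquad\partial\Phi/\partial U_j=y_j,\qquad\partial\Phi/\partial L_j=-g_j,\qquad\partial\Phi/\partial w_{ji}=x_ig_j.$$
For any functions $g=(g_1,\dots,g_k)$ on $Q$, let $V(g)$ be the space of sums $\sum_j\ell_jg_j$ with each $\ell_j$ affine. Then
$$\operatorname{im}d\Phi(v)=\operatorname{span}(1,y_1,\dots,y_k)+V(g). \tag{3.1}$$

The dimension of $V(g)$ can be as large as $k(n+1)$, but we shall see that it contains few symmetric functions. We need a known fact about polynomials that vanish on whole levels (Venkitesh 2022, Theorem 1.4(a)). A short proof is included.

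**Lemma 2.** *Let $\pi$ be a polynomial of degree at most $d$ that is not identically zero on $Q$. Suppose it vanishes on every level in $Z\subseteq\{0,\dots,n\}$. Then there is an integer $j\ge0$ with*
$$j+|Z\cap[j,n-j]|\le d .$$
*In particular, $|Z|\le2d$.*

**Proof.** We use induction on $n\ge0$, and we may take $\pi$ multilinear. If $\pi$ is symmetric, as it is for $n\le1$, it agrees on $Q$ with a nonzero polynomial in $|x|$ of degree at most $d$. Then $j=0$ works.

Otherwise, after renumbering the variables,
$$\pi(1,0,x_3,\dots,x_n)-\pi(0,1,x_3,\dots,x_n)$$
is not identically zero on $\{0,1\}^{n-2}$. It has degree at most $d-1$, and it vanishes on level $m-1$ for each $m\in Z\cap[1,n-1]$. Induction supplies an integer $j'$ for this polynomial, and $j=j'+1$ works for $\pi$.

Finally, at most $2j$ levels lie outside $[j,n-j]$, so $|Z|\le d+j\le2d$. ∎

**Lemma 3.** *For arbitrary functions $g_1,\dots,g_k$ on $Q$, $\dim(V(g)\cap S)\le2k$.*

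**Proof.** Let $R$ be this dimension. There are a set $\Lambda$ of $R$ levels and a basis $(f_m)_{m\in\Lambda}$ of $V(g)\cap S$ such that $f_m$ is 1 on level $m$ and 0 on the other levels in $\Lambda$. Write
$$f_m(x)=\sum_{j=1}^kM_{mj}(x)g_j(x),$$
where $M(x)$ is an $R\times k$ matrix of affine functions. If $|x|=m\in\Lambda$, then $M(x)g(x)$ is the $m$th unit vector. Consequently,
$$\text{if }|x|=m\in\Lambda,\text{ row }m\text{ of }M(x)\text{ is not in the span of the other rows.} \tag{3.2}$$

Call $I\subseteq\Lambda$ *free* if the rows in $I$ are linearly independent at some $x\in Q$. Subsets of free sets are free, and free sets have at most $k$ elements.

List $\Lambda$ as $m_1,\dots,m_R$ in order of nonincreasing distance from $n/2$. Go through the list, accepting a level if it forms a free set together with the levels already accepted, and rejecting it otherwise. Let $I_s$ and $Z_s$ be the accepted and rejected levels among the first $s$. We prove by induction that
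$$|Z_s|\le|I_s|\qquad(0\le s\le R). \tag{3.3}$$
The case $s=R$ gives $R\le2k$, and the case $s=0$ is trivial.

Let $s\ge1$. Since $I_s$ is free, some minor $\pi(x)$ of $M(x)$ with row set $I_s$ is not identically zero on $Q$. Its degree is at most $|I_s|$. (The empty minor is 1.)

This minor vanishes on each level $m\in Z_s$. Otherwise the rows in $I_s$ would be independent at a point of level $m$. By 3.2 the set $I_s\cup\{m\}$ would be free, as would all its subsets, and $m$ would have been accepted.

Lemma 2 now gives $j\ge0$ with
$$j+|Z_s\cap[j,n-j]|\le|I_s|. \tag{3.4}$$
By our ordering, those of $m_1,\dots,m_s$ that lie outside $[j,n-j]$ form an initial segment. Let its length be $s'$, so that $s'\le2j$.

*Case 1: $s'=s$.* Then $s\le2j\le2|I_s|$, which is 3.3.

*Case 2: $s'<s$.* By induction, $|Z_{s'}|\le s'/2\le j$. Hence 3.4 gives
$$|Z_s|=|Z_{s'}|+|Z_s\cap[j,n-j]|\le|I_s|.\qquad∎$$

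**Theorem 2.** *The STS that have an exact solution with $k$ hidden units form a set of positive Lebesgue measure in $(0,1)^{n+1}$ if and only if $k\ge n/3$. For $k<n/3$ this set still has measure zero when the hidden units have arbitrary $C^\infty$ activations.*

**Proof.** Let $k<n/3$. Equation 3.1 holds for any smooth hidden activations. Together with Lemma 3, it gives for every $v$
$$\dim(\operatorname{im}d\Phi(v)\cap S)\le(k+1)+2k<n+1. \tag{3.5}$$

Write $\Phi=(\Phi_1,\Phi_2)$ according to $\mathbb R^Q=S\oplus S^\perp$, and fix coordinates on $S^\perp$. Let $\Gamma_\rho$ be the set of $v$ at which $\Phi_2(v)=0$ and $d\Phi_2(v)$ has rank $\rho$. We must show that each $\Phi_1(\Gamma_\rho)$ has measure zero in $S$.

Near a point of $\Gamma_\rho$, choose $\rho$ coordinates of $\Phi_2$ with independent differentials. Their common zero set is locally a smooth manifold $\mathcal N$ containing the nearby part of $\Gamma_\rho$. At each $v$ in that part, the tangent space of $\mathcal N$ is $\ker d\Phi_2(v)$. The image of this space under $d\Phi_1(v)$ is $\operatorname{im}d\Phi(v)\cap S$.

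By 3.5, all these $v$ are critical points of $\Phi_1|_{\mathcal N}:\mathcal N\to S$. By Sard's theorem, the critical values of a $C^\infty$ map have measure zero. Countably many such neighborhoods cover $\Gamma_\rho$, which proves the assertion for $k<n/3$.

Conversely, let $k\ge n/3$. Use the parametrization 2.3 with $N=3k$, $d_j=3j-3$ and all $A_j\ne0$. At $\epsilon=0$ the left sides of 2.4 have a block triangular Jacobian, with the nonsingular $3\times3$ blocks of Step 3. The Jacobian remains nonsingular for a small fixed $\epsilon>0$. Since $L_0$ is also free, equation 2.2 represents a nonempty open set of functions on $\{0,\dots,N\}$, and hence on $\{0,\dots,n\}$. ∎

Theorems 1 and 2 prove 1.1. The STS lying within a given tolerance of a symmetric Boolean function form a nonempty open set. So almost every STS approximating XOR, OR or AND needs either $\lceil n/3\rceil$ or $\lceil n/3\rceil+1$ hidden units.

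**Example 2.** Let $n=100$. A network with 33 hidden units has 3367 parameters, yet it has no exact solution for almost every choice of the 101 targets. With 34 units an open set of targets has exact solutions, and with 35 units all targets do.

The lower bound extends to any feed-forward network of smooth units. Suppose $k$ units read the inputs, and there are $q$ parameters besides the input weights and thresholds of those units. By the chain rule, the image of the differential lies in the sum of some $V(g)$ and a space of dimension at most $q$. So a set of STS of positive measure can be solved exactly only if $2k+q\ge n+1$.

Theorem 2 leaves open the possibility that $E$ tends to 0 as the weights diverge. For logistic units we can exclude this too, with a smaller constant.

**Theorem 3.** *If $k<n/4$, then $\inf_vE(v)>0$ for almost every STS.*

**Proof.** The map $\Phi$ is rational in $U_j$, $L_0$ and the exponentials of the hidden weights and thresholds. Hence its image $W$ is semialgebraic. The STS with $\inf E=0$ correspond to the semialgebraic set $\overline W\cap S$. Suppose this set has positive measure in $S$, so that it has dimension $n+1$.

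We use two standard facts (Bochnak *et al.* 1998). First, a semialgebraic map has a semialgebraic right inverse on its image, and this inverse is $C^1$ on each piece of a finite partition into semialgebraic manifolds. Second, a semialgebraic set has a finite Whitney stratification compatible with any finite family of semialgebraic subsets. In such a stratification, if points of one stratum converge to a point $f$, then every limit of their tangent spaces contains the tangent space at $f$ of the stratum through $f$.

Stratify $\overline W$ compatibly with $\overline W\cap S$ and with the pieces of $W$ given by the first fact. Some stratum is open in $S$. A point of it is a limit of points in a single stratum contained in $W$. Differentiating the right inverse shows that the tangent spaces at these points lie in spaces $\operatorname{im}d\Phi(v^{(c)})$, $c=1,2,\dots$.

Pass to a subsequence along which these image spaces and their subspaces $V(g^{(c)})$ have constant dimensions and converge. The limit of the image spaces contains $S$. By 3.1, the limit $V$ of the $V(g^{(c)})$ has codimension at most $k+1$ in it. Thus
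$$R:=\dim(V\cap S)\ge n-k .$$

Choose $\Lambda$ and a basis $(f_m)$ of $V\cap S$ as in Lemma 3. There are $R\times k$ affine matrices $M^{(c)}$ such that $f^{(c)}_m:=(M^{(c)}g^{(c)})_m\to f_m$. Let $\rho\le k$ be the largest rank of $M^{(c)}(x)$ for $x\in Q$. Let $I$ and $J$ be the row and column sets of a minor of order $\rho$ that attains the largest absolute value on $Q$. Along a subsequence, $\rho$, $I$ and $J$ are constant.

Divide all minors of order $\rho$ by that largest value, and write $\pi^{(c)}_{I'}$ for the result with rows $I'$ and columns $J$. These functions are bounded by 1 on $Q$. Along a further subsequence, $\pi^{(c)}_I$ converges on $Q$ to a nonzero polynomial function $\pi$ of degree at most $\rho$.

Let $m\in\Lambda\setminus I$ and $|x|=m$. Append the column $M^{(c)}(x)g^{(c)}(x)$ to the columns $J$ of $M^{(c)}(x)$, and keep the rows $I\cup\{m\}$. This square matrix has order $\rho+1$ and rank at most $\rho$. Expanding its determinant along the last column gives
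$$f_m^{(c)}(x)\,\pi_I^{(c)}(x)=\sum_{i\in I}\pm f_i^{(c)}(x)\,\pi^{(c)}_{(I\setminus\{i\})\cup\{m\}}(x).$$
Since $f_m^{(c)}(x)\to1$ and $f_i^{(c)}(x)\to0$ for $i\in I$, we get $\pi(x)=0$.

So $\pi$ vanishes on $R-\rho$ levels, and Lemma 2 gives $R-\rho\le2\rho$. Hence $n-k\le R\le3k$, contrary to $k<n/4$. ∎

Three questions remain open. The two bounds in 1.1 differ by one, or by two when $3$ divides $n$. The width needed for $\inf E=0$ on every STS is located only between $n/4$ and $n/3+2$. Finally, our lower bounds concern almost every STS, and they do not determine the width needed for one prescribed two-valued target set.

## References

Blum, E. K. 1989. Approximation of Boolean functions by sigmoidal networks: Part I: XOR and other two-variable functions. *Neural Comp.* **1**, 532–540.

Bochnak, J., Coste, M., and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer, Berlin.

Li, J., Reichman, D., Williams, R., and Wu, T. 2026. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910.

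Madden, L., and Thrampoulidis, C. 2024. Memory capacity of two layer neural networks with smooth activations. *SIAM J. Math. Data Sci.* **6**. arXiv:2308.02001.

Setiono, R. 1997. On the solution of the parity problem by a single hidden layer feedforward neural network. *Neurocomputing* **16**, 225–235.

Siu, K.-Y., Roychowdhury, V. P., and Kailath, T. 1994. Rational approximation techniques for analysis of neural networks. *IEEE Trans. Inform. Theory* **40**, 455–466.

Sontag, E. D. 1992. Feedforward nets for interpolation and classification. *J. Comput. System Sci.* **45**, 20–48.

Venkitesh, S. 2022. Covering symmetric sets of the Boolean cube by affine hyperplanes. *Electron. J. Combin.* **29**. arXiv:2107.10385.
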